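\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Matching Correlated Random Graphs with Dependent Edges\\ down to the Last Isolated Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two graphs are subsampled from a random parent graph, and one of them is relabeled. R\'acz and Sridhar proved that the relabeling can be recovered exactly if the parent has independent edges of probability at most $n^{-\alpha+o(1)}$ with $\alpha>1/2$, and all expected degrees in the intersection graph are at least $(1+\epsilon)\log n$. We drop independence, lower the degree requirement to $\log n+\omega(1)$, and allow conditional edge probabilities up to $O(1/\log^2 n)$. This density range is best possible. With the original degree requirement, a small constant density is allowed. Both statements follow from one nonasymptotic inequality, which shows that the maximum overlap estimator errs only on isolated vertices of the intersection graph. We also find its limiting success probability in the critical window, and treat random graphs with prescribed degrees.
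\end{abstract}

\section{Introduction}

For sparse correlated Erd\H{o}s--R\'enyi graphs, exact matching becomes possible when the intersection graph loses its isolated vertices~\cite{CK}. R\'acz and Sridhar~\cite{RS} gave a version of the achievability half of this statement for inhomogeneous graphs. Let the parent have independent edges with probabilities $p_{ij}$, let $s$ be the subsampling rate, and put
\begin{equation}\label{eq:mu}
\mu_i:=s^2\sum_{j\ne i}p_{ij}.
\end{equation}
Their main theorem says that the $k$-core estimator, for a suitable constant $k$, is exactly correct with high probability if $\min_i\mu_i\ge(1+\epsilon)\log n$ and $p_{\max}\le n^{-\alpha+o(1)}$ for some $\alpha>1/2$. They asked whether smaller $\alpha$ can be handled.

\subsection{Contributions}

We weaken all three assumptions of that theorem. Our estimator maximizes the number of common edges and uses no model parameters.

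\emph{Independence is unnecessary.} Theorem~\ref{thm:general} assumes only that deleting an edge from the parent makes it much more likely. It applies to sparse exponential random graphs, to random graphs conditioned on a decreasing event and, after a thinning step, to random graphs with prescribed degrees.

\emph{The factor $1+\epsilon$ is unnecessary.} It suffices that $\sum_i e^{-\mu_i}\to0$ (Theorem~\ref{thm:exact}). When this sum is merely bounded and $p_{\max}=o(1/\log^2n)$, the maximizers are precisely the permutations that are correct outside the isolated vertices. This gives a limit law for the success probability (Corollary~\ref{cor:window}).

\emph{The density limit is $1/\log^2 n$.} The condition $\min_i\mu_i\ge\log n+\omega(1)$ suffices whenever $p_{\max}=O(1/\log^2n)$. In any larger range it is insufficient for every estimator (Theorem~\ref{thm:converse}). Under the degree condition of~\cite{RS} we need only $p_{\max}\le c\epsilon^2$, so every $\alpha>0$ is covered.

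\subsection{Related work}

The subsampling model and the overlap criterion go back to~\cite{PG}. For an Erd\H{o}s--R\'enyi parent of density $p$, Cullina and Kiyavash~\cite{CK} proved that $nps^2\ge\log n+\omega(1)$ suffices under sparsity conditions. When $s$ is bounded away from one, these amount to $p=O(1/\log^3n)$, so our range is wider even there. Wu, Xu, and Yu~\cite{WXY} found the first-order threshold at larger densities. For $s\to0$ it is $nps^2(1-\sqrt p)^2\sim\log n$, so some bound on $p_{\max}$ is needed even with the factor $1+\epsilon$.

The $k$-core estimator was introduced in~\cite{CKMP} and developed in~\cite{GRS,RS}. Ameen and Hajek~\cite{AH} study exact matching of several inhomogeneous graphs, and Ding, Fei, and Wang~\cite{DFW} give an efficient algorithm for strongly correlated ones. Building on Du~\cite{Du}, Vassaux~\cite{V} gives a criterion for matching arbitrary correlated graphs with $o(n)$ errors. With that error allowance he improves the value of $k$ in~\cite{RS}, again for $\alpha>1/2$. His results do not concern exact recovery.

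Our proof is an encoding argument, and it borrows several devices. The decomposition into edge orbits is standard in matching~\cite{CK,WXY} and in the study of automorphisms~\cite{MW}. Deletion tolerance is a notion from percolation~\cite{LS}. Fixing one preimage in order to describe the others, as in Lemma~\ref{lem:lists}, is an idea used in~\cite{ALWZ,PP}. The switching in Appendix~\ref{app:cor} is classical~\cite{McKay}.

\subsection{Outline}

Section~\ref{sec:models} defines the models and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} derives the achievability theorems from three lemmas, and Section~\ref{sec:disc} lists open problems. The appendices contain the remaining proofs.

\subsection{Notation}

Graphs have vertex set $[n]$ and are identified with their edge sets. An edge \emph{meets} a vertex set $S$ if it has an end in $S$. We write $G\{S\}$ for the induced subgraph and $\vol_G(S):=\sum_{v\in S}\deg_G(v)$. A permutation acts on pairs by $\pi\{u,v\}=\{\pi u,\pi v\}$, and $G_1\wedge_\pi G_2:=\{e\in G_1:\pi e\in G_2\}$. Parameters may depend on $n$ unless they are called fixed.

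\section{Correlated random graphs with dependent edges}\label{sec:models}

\begin{definition}[Correlated pair]\label{def:pair}
Let the \emph{parent} $G$ be any random graph. Given $G$, each of its edges is independently placed in both $A$ and $B$ with probability $t>0$, in $A$ only with probability $t_1$, in $B$ only with probability $t_2$, and otherwise in neither. We assume $t_1t_2\le2t$. The observations are $G_1=A$ and $G_2=\pi_*B$, where $\pi_*$ is an independent uniform permutation. The \emph{intersection graph} is $H:=A\cap B$, and $\cI$ is its set of isolated vertices.
\end{definition}

\emph{Subsampling at rate $s$}, the model of~\cite{RS}, is the case $t=s^2$ and $t_1=t_2=s(1-s)$. Independent subsampling at two different rates is also covered.

\begin{definition}[Deletion tolerance]
Let $\lambda>0$. The parent is \emph{$\lambda$-tolerant on a family of graphs $\cF$} if
\[
\p(G=g)\le\lambda^{|F|}\,\p(G=g\setminus F)
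\]
for all $g\in\cF$ and $F\subseteq g$. We omit $\cF$ if it contains all graphs.
\end{definition}

\begin{example}\label{ex:cond}
Suppose that, almost surely, for all $i\ne j$,
\begin{equation}\label{eq:cond}
p_{ij}\le\p\bigl(ij\in G\bigm|G\setminus\{ij\}\bigr)\le p_{\max}.
\end{equation}
If $0<p_{\max}\le1/2$, deleting edges one at a time shows that $G$ is $2p_{\max}$-tolerant. An inhomogeneous random graph, which has independent edges with probabilities $p_{ij}$, satisfies~\eqref{eq:cond}. So does an exponential random graph $\p(G=g)\propto e^{\Phi(g)}$, with bounds determined by the change in $\Phi$ when one edge is added.
\end{example}

\begin{example}
Mixtures of $\lambda$-tolerant laws are $\lambda$-tolerant. The property also survives conditioning on any event of positive probability that is closed under edge deletion, such as being triangle-free or having bounded maximum degree.
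\end{example}

Small marginal edge probabilities cannot replace tolerance. If $G$ consists of two identical disjoint copies of a random graph, no estimator succeeds with probability above $1/2$.

\section{Results: graph matching via the maximum overlap estimator}\label{sec:results}

\subsection{Correctness of the maximum overlap estimator}

\begin{definition}[Maximum overlap estimator]
Let $\widehat\pi$ be uniform among the permutations that maximize $|G_1\wedge_\pi G_2|$. Let $\cE$ be the event that these maximizers are exactly the permutations that agree with $\pi_*$ on $[n]\setminus\cI$.
\end{definition}

On $\cE$, the estimator is correct at every vertex that has even one edge in $H$. Our general bound involves only $\lambda$ and the degree generating function
\[
W(z):=\sum_{v=1}^n\E\bigl[z^{\deg_H(v)}\bigr].
\]

\begin{theorem}\label{thm:general}
There is an absolute constant $C_0\ge1$ such that, if the parent is $\lambda$-tolerant on $\cF$ and $C_0\sqrt\lambda\le z\le1$, then
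\[
\p(\cE^c)\le\p(G\notin\cF)+4\Bigl(\frac{\lambda}{z^2}\Bigr)^{1/50}W(z)^{1/2}.
\]
\end{theorem}

We have not optimized the exponents in this bound. The scale $z\asymp\sqrt\lambda$, however, cannot be lowered (Appendix~\ref{app:converse}).

\subsection{Exact graph matching}

The next result is our improvement of the main theorem of~\cite{RS}.

\begin{theorem}\label{thm:exact}
Let the parent satisfy~\eqref{eq:cond}, subsample at rate $s$, and define $\mu_i$ by~\eqref{eq:mu}. With $C:=2C_0$,
\begin{equation}\label{eq:exact}
\p(\widehat\pi\ne\pi_*)\le5\Bigl(\sum_{i=1}^ne^{-(1-C\sqrt{p_{\max}})\mu_i}\Bigr)^{1/2}.
\end{equation}
In particular, $\p(\widehat\pi=\pi_*)\to1$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\min_i\mu_i\ge(1+\epsilon)\log n$ and $p_{\max}\le\epsilon^2/(4C)^2$, for a fixed $\epsilon\in(0,1]$;
\item[(b)] $\sum_ie^{-\mu_i}\to0$ and $p_{\max}=O(1/\log^2n)$.
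\end{enumerate}
\end{theorem}

Case (b) includes $\min_i\mu_i\ge\log n+\omega(1)$. Thus, for the block models, Chung--Lu graphs and noisy geometric graphs of~\cite{RS}, exact recovery is possible with $\log n+\omega(1)$ in place of $(1+\epsilon)\log n$, and with edge probabilities up to $O(1/\log^2n)$.

\begin{remark}
The $k$-core estimator returns a largest partial matching whose intersection graph has minimum degree at least $k$, with ties broken arbitrarily. The ties matter when $\alpha\le1/2$. Take independent edges with $p_{ij}=n^{-1/2}\log n$, let $s=1$, and fix $k$. With high probability all degrees exceed $k+1$ and vertices $1,2$ have at least $k$ common neighbors. Swapping them then gives an incorrect $k$-core matching on all of $[n]$.

If ties are broken by the number of common edges, the $k$-core estimator succeeds throughout case (a), for every fixed $k$. Indeed, the proof shows that $\pi_*$ is the unique maximizer with high probability. Moreover, $H$ has a vertex of degree below $k$ with probability at most $(4/\epsilon)^kW(\epsilon/4)$, which tends to zero by~\eqref{eq:W} below.
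\end{remark}

The density range in case (b) is optimal.

\begin{theorem}\label{thm:converse}
Suppose that $\bar p\log^2n\to\infty$. There are inhomogeneous random graphs with $p_{\max}\le\bar p$, and rates $s$ with $\min_i\mu_i-\log n\to\infty$, for which every estimator equals $\pi_*$ with probability $o(1)$. This holds even if the estimator knows all the parameters.
\end{theorem}

Random graphs with prescribed degrees are not tolerant, since the other edges determine any given one. Theorem~\ref{thm:general} nevertheless applies to them.

\begin{corollary}\label{cor:degrees}
Let $G$ be uniform among the simple graphs with degrees $k_1,\dots,k_n$, where $k_{\max}^2/\sum_ik_i=O(1/\log^2n)$. Subsample at rate $s\le1-\delta$, for a fixed $\delta>0$. If $\sum_i(1-s^2)^{k_i}\to0$, then $\p(\widehat\pi=\pi_*)\to1$.
\end{corollary}

The sum here is exactly $\E|\cI|$. For random $k$-regular graphs with $k=O(n/\log^2n)$, the condition reads $n(1-s^2)^k\to0$.

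\subsection{Graph matching at and below the threshold}

\begin{corollary}\label{cor:below}
In the setting of Theorem~\ref{thm:exact}, $\p(\cE)\to1$ if either
\begin{enumerate}
\item[(a)] $p_{\max}=o(1/\log^2n)$ and $\sum_ie^{-\mu_i}=O(1)$, or
\item[(b)] $p_{\max}\le n^{-\alpha+o(1)}$ and $\min_i\mu_i\ge(1-\alpha/26)\log n$, for a fixed $\alpha\in(0,1]$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:window}
Subsample an inhomogeneous random graph with $p_{\max}=o(1/\log^2n)$ at rate $s$. If $\min_i\mu_i\to\infty$ and $\sum_ie^{-\mu_i}\to\nu<\infty$, then
\[
\p(\widehat\pi=\pi_*)\longrightarrow e^{-\nu}\sum_{j\ge0}\frac{\nu^j}{(j!)^2}.
\]
\end{corollary}

For Erd\H{o}s--R\'enyi parents, $\widehat\pi$ is the maximum a posteriori estimator~\cite[Lemma~II.2]{CK}. Hence, if $nps^2-\log n\to y$ and $p=o(1/\log^2n)$, the limit above with $\nu=e^{-y}$ is the optimal success probability.

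\section{Proofs: Recovering the latent matching}\label{sec:proofs}

After relabeling $G_2$, we may take $\pi_*$ to be the identity. Put $q:=1-t$ and $H_\pi:=A\wedge_\pi B$. For a permutation $\pi$, let $S$ be the set of vertices it moves. Let $f$ and $\ell$ be the numbers of edges of $H_\pi$ and of $H$ that meet $S$, so that $|H_\pi|-|H|=f-\ell$. Call $\pi$ a \emph{rival} if $f\ge\max\{\ell,1\}$.

If there is no rival, every $\pi$ has $f<\ell$ or $f=\ell=0$. Since $\ell=0$ exactly when $S\subseteq\cI$, the event $\cE$ then holds. It therefore suffices to bound the probability that a rival exists.

Given a rival, we will delete $r$ edges of the parent, which gains a factor $\lambda^r$. The rival lets us describe the deleted edges cheaply. The main expense is naming vertices, and a vertex of degree $d$ in $H$ costs about $z^{-d}$. We arrange that the named vertices have total degree at most $2r$. This is why $z\asymp\sqrt\lambda$ is the relevant scale.

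\subsection{Properties of the degree distribution}

A single vertex may have far fewer edges in $H$ than its degree in $G$ predicts. The first lemma rules this out for larger connected sets. Call $(G,H)$ \emph{$M$-balanced} if
\[
t\vol_G(Q)\le M\vol_H(Q)
\]
whenever $H\{Q\}$ has no isolated vertex.

\begin{lemma}\label{lem:balanced}
For every parent and every $M\ge128$, the pair $(G,H)$ fails to be $M$-balanced with probability at most $e^{-M/4}\,\E|\cI|$.
\end{lemma}

The proof is in Appendix~\ref{app:degrees}. Next, fix $x\in(0,1]$ and $\eta>0$, and call a pair $H\subseteq G$ \emph{light} if
\begin{equation}\label{eq:light}
\sum_vx^{\deg_H(v)}e^{xt\deg_G(v)}\le\eta.
\end{equation}
The second lemma bounds the cost of naming vertices when some edges have been deleted.

\begin{lemma}\label{lem:lists}
Fix graphs $H'\subseteq G'$ and integers $r,m\ge1$. Let $\Omega$ be the set of light pairs $(G,H)$ with $G'\subseteq G$, $|G\setminus G'|=r$ and $H\cap G'=H'$, and suppose that $\Omega\neq\emptyset$. Put $w_v(H):=x^{\deg_H(v)}e^{xt\deg_{G'}(v)}$. Then, summing over ordered lists $\bv$ of $m$ distinct vertices,
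\[
\sum_{\bv}\max_{(G,H)\in\Omega}\prod_{v\in\bv}w_v(H)\le4^r(2\eta)^m.
\]
\end{lemma}

\begin{proof}
Every pair in $\Omega$ has $\sum_vw_v(H)\le\eta$. Fix $(G^0,H^0)\in\Omega$, and let $U$ be the set of ends of the edges in $G^0\setminus G'$, so that $|U|\le2r$. For $v\notin U$ and any pair in $\Omega$, we have $\deg_H(v)\ge\deg_{H'}(v)=\deg_{H^0}(v)$. Hence $w_v(H)\le w_v(H^0)$.

Choose the positions of $\bv$ that hold vertices of $U$, in at most $2^m$ ways. Choose the set $U'$ of these vertices, in at most $4^r$ ways, and let $i=|U'|$. The orderings of $U'$ contribute
\[
i!\max_\Omega\prod_{v\in U'}w_v(H)\le\max_\Omega\Bigl(\sum_vw_v(H)\Bigr)^i\le\eta^i.
\]
The other positions contribute at most $(\sum_vw_v(H^0))^{m-i}\le\eta^{m-i}$.
\end{proof}

\subsection{Encoding a rival}

The following deterministic lemma, proved in Appendix~\ref{app:encoding}, is the main step.

\begin{lemma}\label{lem:encoding}
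There are an absolute constant $\kappa\in\mathbb N$ and fixed decoding rules with the following property. Suppose that $(G,A,B)$ has a rival and that $(G,H)$ is $M$-balanced. Then there are a set $F\subseteq G$ of size $r\ge1$ and a \emph{record}
\[
(G',H',\beta,\bv,E_1,E_2).
\]
Here $G'=G\setminus F$, $H'=H\setminus F$, $\beta\in\{0,1\}^{\kappa r}$, $\bv$ is a list of $m$ distinct vertices with $2\le m\le8r$, and $E_1,E_2\subseteq G'$ have total size $j:=|E_1|+|E_2|\le r$. Moreover:
\begin{enumerate}
\item[(i)] $\sum_{v\in\bv}\deg_H(v)+|E_2|\le2r$.
\item[(ii)] Every edge of $E_2$ meets $\bv$. Every edge of $E_1$ meets a set $Q$ that is decoded from $(G',H',\beta,\bv)$ and satisfies $t\vol_{G'}(Q)\le4Mr$.
\item[(iii)] From the record one decodes $G$, $H$, and sets $A_0\subseteq A\setminus B$ and $B_0\subseteq B\setminus A$, each of size $j$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
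Set
\[
\theta:=(\lambda/z^2)^{1/25},\qquad u:=\sqrt{\theta W(z)}.
\]
We must show that a rival exists and $G\in\cF$ with probability at most $4u$, so we may assume $u\le1/4$. Take
\[
x:=z/3,\qquad\eta:=u/\theta,\qquad M:=4\log(1/\theta).
\]
Since $\theta\le C_0^{-2/25}$, a large $C_0$ ensures that $M\ge128$ and $288\cdot2^\kappa\theta\le1/2$.

We have $(q+tx)e^{xt}\le(q+tx)(1+2xt)\le q+tz$. Conditioning on $G$ thus shows that the left side of~\eqref{eq:light} has mean at most $W(z)$. Hence $(G,H)$ fails to be light with probability at most $W(z)/\eta=u$. By Lemma~\ref{lem:balanced} and $\E|\cI|\le W(z)$, it fails to be $M$-balanced with probability at most $\theta W(z)=u^2$.

Assign a record to each remaining outcome that has a rival and has $G\in\cF$. Let $\psi$ be the probability mass function of the pair, so that $\psi(g,h)=\p(G=g)t^{|h|}q^{|g\setminus h|}$. Tolerance gives $\psi(G,H)\le\lambda^r\psi(G',H')$.

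Given $(G,H)$, the edges of $G\setminus H$ behave independently. Each lies in $A$ only with probability $t_1/q$, and in $B$ only with probability $t_2/q$. We have $t_1t_2/q^2\le8t$. For $t\le1/2$ this follows from $t_1t_2\le2t$, and for $1/2<t<1$ from $t_1+t_2\le q$. If $t=1$, then $j=0$. By (iii) and then (i), the outcomes with a given record have total probability at most
\begin{multline*}
\psi(G',H')\lambda^r(8t)^j\\
\le\psi(G',H')\Bigl(\frac{8\lambda}{x^2}\Bigr)^rt^{|E_1|}(xt)^{|E_2|}\max_\Omega\prod_{v\in\bv}x^{\deg_H(v)},
\end{multline*}
where $\Omega$ is as in Lemma~\ref{lem:lists}.

We now sum over the records that occur. By (ii), the sum over $E_1$ contributes at most $(1+t)^{\vol_{G'}(Q)}\le e^{4Mr}$, and the sum over $E_2$ at most $\prod_{v\in\bv}e^{xt\deg_{G'}(v)}$. Lemma~\ref{lem:lists} then bounds the sum over $\bv$. There are $2^{\kappa r}$ words $\beta$, and $\psi$ sums to one. As $\lambda/x^2=9\theta^{25}$ and $e^{4M}=\theta^{-16}$, the total is at most
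\begin{multline*}
\sum_{r\ge1}\bigl(288\cdot2^\kappa\theta^9\bigr)^r\sum_{m=2}^{8r}\Bigl(\frac{2u}{\theta}\Bigr)^m\\
\le\sum_{r\ge1}\bigl(288\cdot2^\kappa\theta\bigr)^r\sum_{m\ge2}(2u)^m\le8u^2.
\end{multline*}
The three contributions add up to at most $u+9u^2\le4u$.
\end{proof}

\subsection{Exact recovery}

Suppose that~\eqref{eq:cond} holds, and reveal the pairs at vertex $i$ one at a time. The pair $ij$ lies in $H$ with conditional probability at least $s^2p_{ij}$. Therefore
\begin{equation}\label{eq:W}
W(z)\le\sum_ie^{-(1-z)\mu_i},\qquad0<z\le1.
\end{equation}
For any nonnegative numbers $\mu_i$ and any $z\in[0,1]$, separating the terms with $\mu_i\le2\log n$ from the others gives
\begin{equation}\label{eq:split}
\sum_ie^{-(1-z)\mu_i}\le n^{2z}\Bigl(\sum_ie^{-\mu_i}+\frac1n\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $z=C\sqrt{p_{\max}}$. The bound is trivial if $z=0$ or $z>1$. Otherwise $p_{\max}\le1/4$, and Theorem~\ref{thm:general} with $\lambda=2p_{\max}$ gives $\p(\cE^c)\le4W(z)^{1/2}$. Also
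\[
\p(\cI\ne\emptyset)\le\min\{1,W(z)\}\le W(z)^{1/2}.
\]
On $\cE\cap\{\cI=\emptyset\}$, the only maximizer is $\pi_*$. So~\eqref{eq:exact} follows from~\eqref{eq:W}. In case (a) we have $z\le\epsilon/4$, and the sum in~\eqref{eq:exact} is at most $n^{-\epsilon/2}$. In case (b) we have $n^{2z}=O(1)$, and~\eqref{eq:split} applies.
\end{proof}

\section{Conclusion and discussion}\label{sec:disc}

Deletion tolerance and a bound on low-degree vertices are enough for the maximum overlap estimator to match every vertex with a common edge. Three questions remain. Theorem~\ref{thm:converse} shows optimality over a class of models, and we have no converse for individual dependent models such as those of Corollary~\ref{cor:degrees}. We do not know the best constant $C$ in~\eqref{eq:exact}. Finally, the estimator is not known to be efficiently computable, and it would be interesting to know which tolerant parents admit an efficient substitute.

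\appendices

\section{Proof of Lemma~\ref{lem:encoding}}\label{app:encoding}

All implied constants in this appendix are absolute. Whenever the decoder scans a set that it already knows, it does so in lexicographic order. We first encode a graph that is exactly invariant under a permutation.

\begin{lemma}\label{lem:invariant}
Let $\pi$ have moved set $S\ne\emptyset$, and let $J$ be a graph on $S$ with $\pi J=J$. There are $F_J\subseteq J$ and an ordered set $N\subseteq S$ such that $|N|\ge2$, every vertex of $S\setminus N$ lies on an edge of $J$, and
\[
2|F_J|\ge\max\{|J|,\vol_J(N)\}.
\]
For any graph $H'\supseteq J\setminus F_J$, the pair $(\pi,J)$ can be decoded from $H'$, the ordered set $N$, and $O(|S|+\vol_{H'}(S))$ bits.
\end{lemma}

\begin{proof}
Form a multigraph $\Gamma$ whose nodes are the cycles of $\pi$ in $S$. It has one edge for each $\pi$-orbit in $J$ that joins two different cycles. Such an orbit covers every vertex of both cycles. So it has at least two edges, and $\deg_J(v)\ge\deg_\Gamma(Z)$ for every vertex $v$ of a cycle $Z$.

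\emph{Construction.} Put into $F_J$ every orbit that lies within a single cycle. Then treat each component of $\Gamma$ with at least two nodes as follows. Take a spanning tree and two of its leaves $Z_0,Z_1$, labeled so that $\deg_\Gamma(Z_0)\le\deg_\Gamma(Z_1)$. Remove $Z_1$ from the tree and root the rest at $Z_0$. Pick a vertex $a(Z_0)\in Z_0$. For each tree edge from a node $Z$ to its child $Z'$, \emph{select} an edge of the corresponding orbit at $a(Z)$, and call its other end $a(Z')$.

Put all orbits incident to $Z_1$ into $F_J$. From every other orbit joining two cycles of the component, keep one edge, the selected one if there is one, and put the rest into $F_J$. Call the vertices $a(Z)$ with $Z\ne Z_0,Z_1$ \emph{anchors}. Let $N$ be $S$ without the anchors of all components.

\emph{Counting.} Each component has a whole cycle in $N$, so $|N|\ge2$. Each anchor lies on a selected edge. At least half of every orbit is in $F_J$, so $2|F_J|\ge|J|$. If $k$ edges are kept in a component with at least two nodes, then
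\[
2k=\sum_Z\deg_\Gamma(Z)-2\deg_\Gamma(Z_1)\le\sum_{Z\ne Z_0,Z_1}\deg_\Gamma(Z).
\]
The right side is at most the total $J$-degree of the component's anchors. Summing over components gives $2|J\setminus F_J|\le\vol_J(S\setminus N)$. As $2|J|=\vol_J(S)$, it follows that $2|F_J|\ge\vol_J(N)$.

\emph{Decoding.} The components are read one after another, with flag bits to give their kind and to signal the last one. For a component with at least two nodes, read $a(Z_0)$ from the list. The selected edges form a tree in $H'$. Explore it from $a(Z_0)$, using one bit for each edge of $H'$ at each visited vertex to say whether that edge is selected. This reveals every $a(Z)$. For each of them, read $\pi a(Z),\pi^2a(Z),\dots$ from the list, with one bit per vertex to say when the cycle closes. Then read $Z_1$ in cyclic order. A component with one node is read in the same way as $Z_1$. Every vertex of $N$ is read exactly once, and this defines the order of $N$.

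Now $\pi$ is known. Use one bit for each edge of $H'\{S\}$ to say whether it lies in $J$. For each cycle, use one bit per vertex to give the $J$-neighbors of its first vertex within that cycle. For each component with at least two nodes, use one bit per vertex of its cycles to give the $J$-neighbors of the first vertex of $Z_1$. These bits reveal an edge of every orbit in $J$, and hence all of $J$. Their number is $O(|S|+\vol_{H'}(S))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encoding}]
\emph{A minimal rival.} Choose a rival $\pi$ that moves as few vertices as possible. We claim that
\begin{equation}\label{eq:size}
|S|\le4f,\qquad\vol_H(S)\le2\ell\le2f.
\end{equation}
Only the first bound needs proof. Suppose that, for some $v\in S$, neither $v$ nor $v^-:=\pi^{-1}v$ lies on an edge of $H_\pi$. Define $\pi'v=v$ and $\pi'v^-=\pi v$, and let $\pi'=\pi$ elsewhere. Then $H_{\pi'}\supseteq H_\pi$, and every edge of $H_\pi$ that meets $S$ still meets a vertex moved by $\pi'$. So $\pi'$ is a rival moving fewer vertices, a contradiction. At most $2f$ vertices of $S$ lie on edges of $H_\pi$, and the claim follows.

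\emph{Orbits and chains.} Call an edge meeting $S$ \emph{periodic} if its whole $\pi$-orbit lies in $H$. Split the edges of $H$ that meet $S$ into three sets:
\begin{itemize}
\item $J$, the periodic edges with both ends in $S$;
\item $K$, the periodic edges with exactly one end in $S$;
\item $P$, the remaining edges.
\end{itemize}
Both $J$ and $K$ lie in $H_\pi$. Call the other edges of $H_\pi$ that meet $S$ \emph{links}, and let $f_0$ be their number. Since $f\ge\ell$,
\begin{equation}\label{eq:links}
f=|J|+|K|+f_0,\qquad f_0\ge|P|.
\end{equation}

Draw an arrow $e\to\pi e$ for each link $e$. Its tail is in $A$, its head is in $B$, and neither is periodic. A directed cycle of arrows, including a loop, would be an orbit inside $H$, so none exists. The arrows thus form disjoint directed paths, called \emph{chains}, whose elements are edges of $G$ that meet $S$. Interior elements of a chain lie in $H$. Hence a chain with no element in $H$ is a single arrow from $A\setminus B$ to $B\setminus A$. Call such a chain \emph{loose}.

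Let $X$ be the set of isolated vertices of $H\{S\}$. A loose chain is \emph{exceptional} if neither of its elements meets $S\setminus X$. Let $c$ be the number of exceptional chains. The first bit of $\beta$ says which of the following cases holds.

\emph{Case 1: $c\le\vol_P(X)$.} Take $F_J$ and $N$ from Lemma~\ref{lem:invariant}, and let $\bv$ list $N$. Note that $X\subseteq N$. Let $F$ consist of $F_J$, all but one edge of each orbit in $K$, and all but one element of each chain. The element kept from a chain is chosen as follows.
\begin{itemize}
\item If the chain is not loose, keep an element in $H$.
\item If it is loose but not exceptional, keep an element that meets $Q:=S\setminus X$, and put it in $E_1$.
\item If it is exceptional, keep its tail and put it in $E_2$.
\end{itemize}
The chains contribute exactly $f_0$ edges to $F$, and each orbit in $K$ has at least two edges. Therefore
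\begin{equation}\label{eq:r}
2r\ge2|F_J|+|K|+2f_0.
\end{equation}
In particular $2r\ge f\ge1$ and $j\le f_0\le r$, and~\eqref{eq:size} gives $2\le m\le8r$.

An edge of $P$ that meets $X$ has only one end in $S$. So $2|P|\ge\vol_P(S)+\vol_P(X)\ge\vol_P(N)+c$. Combining this with~\eqref{eq:links}, \eqref{eq:r} and Lemma~\ref{lem:invariant} yields
\[
2r\ge\vol_J(N)+\vol_K(N)+\vol_P(N)+c,
\]
which is (i). The edges of $E_2$ meet $X\subseteq N$. The graph $H\{Q\}$ has no isolated vertex, so balance and~\eqref{eq:size} give
\[
t\vol_{G'}(Q)\le M\vol_H(S)\le2Mf\le4Mr.
\]

The word $\beta$ continues with the bits of Lemma~\ref{lem:invariant}, which give $\pi$, $S$ and $J$. One bit per vertex of $S$ then gives $Q$, which completes (ii). Next, for each edge of $H'$ that meets $S$, two bits say whether it was kept from an orbit in $K$, kept from a chain, or neither. This recovers $K$. For the kept element of each chain, including those in $E_1\cup E_2$, write in unary how many elements precede it and how many follow it. Add one bit for each deleted element to say whether it lies in $H$.

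Since $\pi$ is known, these data recover all chains, and hence $G$ and $H$. Let $A_0$ and $B_0$ be the sets of tails and heads of the loose chains. This proves (iii). The number of bits is $O(|S|+\vol_H(S)+f_0)$, which is $O(r)$ by~\eqref{eq:size} and $f\le2r$.

\emph{Case 2: $c>\vol_P(X)$.} Here we encode only part of $\pi$. Let $E_2$ be the set of tails of the exceptional chains, and let $E_1$ and $Q$ be empty. Let $D$ be the set of vertices of $S$ that lie on edges of $E_2$, and put $N:=D\cup\pi D$. Then $N\subseteq X$ and $2\le|N|\le4c$.

The steps $v\mapsto\pi v$ for $v\in D$ split $N$ into directed paths and cycles, which we call \emph{runs}. Each run has at least two vertices. All vertices of a run have the same neighbors in $K$, because $K$ is $\pi$-invariant and these neighbors are fixed by $\pi$.

Let $\bv$ list $N$ run by run, following the steps. Let $F$ consist of the heads of the exceptional chains, together with the edges of $K$ at every vertex of $N$ that is not first in its run. Then $r\ge c+\vol_K(N)/2$. So $j=c\le r$ and $m\le4r$. No edge of $J$ meets $X$, and therefore
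\[
\vol_H(N)+c\le\vol_K(N)+\vol_P(X)+c\le2r.
\]
This is (i), and (ii) is immediate.

The word $\beta$ marks the ends of the runs, the runs that are cycles, and the edges of $H'$ at first vertices that belong to $K$. This takes $O(|N|+\vol_H(N))=O(r)$ bits. It recovers $D$, the restriction of $\pi$ to $D$, and the deleted edges of $K$. Each end of an edge $e\in E_2$ is either in $D$ or fixed by $\pi$, so $\pi e$ is recovered too. Hence (iii) holds with $A_0=E_2$ and $B_0=\pi E_2$.

In both cases, pad $\beta$ with zeros to length $\kappa r$, for a sufficiently large absolute constant $\kappa$.
\end{proof}

\section{Proofs of corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:degrees}]
Let $m=\frac12\sum_ik_i$, which tends to infinity. Form $\widetilde G$ from $G$ by discarding each edge outside $A\cup B$ independently with probability $1/2$. Each edge of $G$ then survives independently with probability
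\[
\sigma:=1-(1-s)^2/2\in[1/2,\,1-\delta^2/2].
\]
The pair $(A,B)$ fits Definition~\ref{def:pair} with parent $\widetilde G$, $t=s^2/\sigma$ and $t_1=t_2=s(1-s)/\sigma$, since $t_1t_2\le t/\sigma\le2t$. Moreover,
\begin{equation}\label{eq:thin}
\p(\widetilde G=g)=\sigma^{|g|}(1-\sigma)^{m-|g|}\,\p(g\subseteq G).
\end{equation}
Let $\cF=\{g:|g|\le(1-\delta^2/4)m\}$. As $|\widetilde G|$ is binomial with parameters $m$ and $\sigma$, we have $\p(\widetilde G\in\cF)\to1$.

Fix $g\in\cF$ and $uv\in g$, and take any graph with the prescribed degrees that contains $g$. It has at least $\delta^2m/4-2k_{\max}^2$ edges $u'v'\notin g$ with neither end adjacent to $u$ or $v$. Replacing $uv,u'v'$ by $uu',vv'$ gives a simple graph with the same degrees that contains $g\setminus\{uv\}$. Each graph arises in this way at most $k_{\max}^2$ times. Hence, for large $n$,
\[
\p(g\subseteq G)\le\frac{k_{\max}^2}{\delta^2m/4-2k_{\max}^2}\,\p\bigl(g\setminus\{uv\}\subseteq G\bigr).
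\]
The family $\cF$ is closed under deletion. So~\eqref{eq:thin} shows that $\widetilde G$ is $\lambda$-tolerant on $\cF$ with $\lambda=O(1/\log^2n)$.

Take $z=C_0\sqrt\lambda$, and now put $\mu_i:=-k_i\log(1-s^2)\ge k_is^2$. Since $1-s^2\ge\delta$,
\[
W(z)=\sum_i(1-s^2+s^2z)^{k_i}\le\sum_ie^{-(1-z/\delta)\mu_i}.
\]
This tends to zero by~\eqref{eq:split}. Theorem~\ref{thm:general} and $\p(\cI\ne\emptyset)\le W(z)$ finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:below}]
Apply Theorem~\ref{thm:general} with $\lambda=2p_{\max}$ and $z=1/\log n$. By~\eqref{eq:W} and~\eqref{eq:split},
\[
\p(\cE^c)\le4e\,(2p_{\max}\log^2n)^{1/50}\Bigl(\sum_ie^{-\mu_i}+\frac1n\Bigr)^{1/2}.
\]
This is $o(1)$ in case (a), and at most $n^{-\alpha/50+\alpha/52+o(1)}$ in case (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
On $\cE$ there are $|\cI|!$ maximizers, one of which is $\pi_*$. By Corollary~\ref{cor:below},
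\[
\p(\widehat\pi=\pi_*)=\E[1/|\cI|!]+o(1).
\]
Let $\rho_i:=\p(i\in\cI)=\prod_{j\neq i}(1-s^2p_{ij})$. Then $\rho_i\le e^{-\mu_i}$, and $\rho_i=(1+o(1))e^{-\mu_i}$ uniformly over those $i$ with $\mu_i\le2\log n$. Hence $\sum_i\rho_i\to\nu$ and $\max_i\rho_i\to0$.

For fixed $k$, any $k$ distinct vertices are all isolated with probability $(1+O(k^2p_{\max}))$ times the product of their $\rho_i$, since the $k$ events share only $\binom k2$ pairs. So the $k$th factorial moment of $|\cI|$ tends to $\nu^k$. Thus $|\cI|$ converges in law to a Poisson variable with mean $\nu$, and the formula follows.
\end{proof}

\section{Proof of the lemma on degrees}\label{app:degrees}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
If $t=1$ there is nothing to prove. Assume $q>0$ and condition on $G$. For a tree $T\subseteq G$ with at least one edge, let $L$ and $Y$ be the numbers of edges of $G$ and of $H$ that meet its vertex set.

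If balance fails for a set $Q$, it fails for some component of $H\{Q\}$. A spanning tree $T\subseteq H$ of that component then has $2tL>M\max\{2,Y\}$. It is therefore enough to sum
\[
b(T):=\p(T\subseteq H,\ Y\le2tL/M\mid G)
\]
over the trees $T\subseteq G$ with $tL>M$.

Let $\delta=1/16$ and $\phi(T):=(t\delta)^{|T|}(1+t\delta)^{-L}$. Markov's inequality, applied to $\mathbf 1\{T\subseteq H\}(\delta q)^Y$, gives
\begin{align*}
b(T)&\le(\delta q)^{-2tL/M}(t\delta q)^{|T|}(q+t\delta q)^{L-|T|}\\
&\le\phi(T)\,(\delta q)^{-2tL/M}(1+t\delta)^{2L}q^L.
\end{align*}
As $t\le\log(1/q)$, we have $(1+t\delta)^{2L}\le q^{-L/8}$. Likewise $t\log(1/(\delta q))\le4\log(1/q)$, so $(\delta q)^{-2tL/M}\le q^{-8L/M}\le q^{-L/16}$. Thus $b(T)\le\phi(T)q^{13L/16}$.

Let $v$ be a vertex of $T$ with least degree in $G$. The tree has a second vertex, so $L\ge2\deg_G(v)-1$. Since $L>128$, this gives $\deg_G(v)\le9L/16$. Therefore
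\[
b(T)\le\phi(T)\,q^{\deg_G(v)}q^{L/4}\le\phi(T)\,q^{\deg_G(v)}e^{-M/4}.
\]
Now retain each edge of $G$ independently with probability $t\delta/(1+t\delta)$. Then $\phi(T)$ is the probability that the component of $v$ is exactly the tree $T$. Hence $\sum_{T\ni v}\phi(T)\le1$ for each $v$, and
\[
\sum_Tb(T)\le e^{-M/4}\sum_vq^{\deg_G(v)}=e^{-M/4}\,\E\bigl[|\cI|\bigm|G\bigr].
\]
Averaging over $G$ completes the proof.
\end{proof}

\section{Proof of the converse}\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\gamma=\min\{\bar p\log^2n,\log\log n\}$ and $p=\gamma/\log^2n$. Split $[n]$ into $V_0$ and $V_1$, with $|V_1|=h:=\lfloor n/2\rfloor$. Set $p_{ij}=p$ between the parts and $p_{ij}=0$ within them. Define $s$ by
\[
\mu:=hps^2=\log n+\tfrac12\log\gamma.
\]
Then $s\to0$, and $\min_i\mu_i=\mu=\log n+\omega(1)$.

The \emph{row} of $u\in V_0$ records, for each $w\in V_1$, whether $uw$ lies in both of $A$ and $B$, in $A$ only, in $B$ only, or in neither. Its \emph{type} is the vector of these four counts. The rows are independent. Put $k=\lfloor hps/2\rfloor$, so that $k\to\infty$ and
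\[
k^2/h\sim\gamma/(4\log n)\to0.
\]
Call $u$ \emph{weak} if it has exactly one edge in $H$ and at least $k$ edges in each of $A\setminus B$ and $B\setminus A$. The first requirement has probability $(1+o(1))\mu e^{-\mu}$. Given it, the other two counts are binomial with means $(2+o(1))k$. So the number of weak vertices is binomial with mean $(1+o(1))\log n/(2\sqrt\gamma)$. With high probability it is at least $\log n/(3\sqrt\gamma)$. Condition on types for which this holds. The rows are then independent uniform arrangements of their types.

Call a pair of weak vertices $u,v$ \emph{swappable} if there are $w,w'\in V_1$ with $uw,vw'\in A\setminus B$ and $vw,uw'\in B\setminus A$. Fix the row of $u$, together with $k$-sets $U_A$ and $U_B$ of its $A$-only and $B$-only positions. Choose such sets $R_A$ and $R_B$ at random in the row of $v$. They are uniform disjoint $k$-subsets of $V_1$. The set $R_B$ meets $U_A$ exactly once and misses $U_B$ with probability
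\[
k\binom{h-2k}{k-1}\Big/\binom hk\sim\frac{k^2}{h}.
\]
Given this, $R_A$ meets $U_B$ with probability at least $1-(1-k/h)^k\sim k^2/h$. So each pair is swappable with probability at least $(1-o(1))(k^2/h)^2$. The number $T$ of swappable pairs thus has conditional mean at least a constant times $\gamma$.

By symmetry under permutations of $V_1$, the probability that $u,v$ are swappable does not change when we condition on the row of $u$. These events are therefore pairwise independent. Chebyshev's inequality shows that $T\to\infty$ in probability.

For a permutation $\tau$ of $V_0$, the posterior probability of $\pi_*\circ\tau$ is proportional to $R^{|A\wedge_\tau B|}$, where
\[
R=\frac{1-2ps+ps^2}{p(1-s)^2}\ge1.
\]
Transposing a swappable pair loses two common edges and gains at least two. Hence the posterior probability of the true permutation is at most $1/(T+1)$. For any estimator $\widetilde\pi$ and any $\epsilon>0$, the event that $\widetilde\pi$ is correct and has posterior probability at most $\epsilon$ has probability at most $\epsilon$. So $\p(\widetilde\pi=\pi_*)\le\epsilon+o(1)$ for every fixed $\epsilon>0$.
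\end{proof}

In this example,~\eqref{eq:W} gives $W(1/\log n)=O(\gamma^{-1/2})\to0$. Since $1/\log n=\sqrt{p/\gamma}$ and $\gamma$ may grow arbitrarily slowly, $W(z)\to0$ does not imply exact recovery once $z=o(\sqrt\lambda)$ is allowed.

\end{document}
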